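# Feature learning in critical ReLU networks sets in by a phase transition at depth $N^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

At the edge of chaos, the infinite-width kernel of a deep ReLU network degenerates into a constant plus white noise. Finite-width effects are usually expected to stay small until the depth $L$ is comparable to the width $N$. We show that the Bayesian posterior behaves differently. For any finite set of normalized inputs and small label noise, we determine its predictor, output kernel and evidence in the joint limit $N,L\to\infty$, without shaping the activation and without perturbation theory. The control parameter is $\gamma L^4/N$, where $\gamma$ is the feature scale. Below an explicit threshold, the network memorizes the labels and predicts their mean on new inputs. At the threshold it undergoes a continuous phase transition. Above it, the first layers write the target into the lengths of the activation vectors, the output kernel develops a spike, and the network generalizes. Its predictor is a ridge regression whose kernel is the covariance of kernel fluctuations, summed over all layers. Far above the threshold, all feature scales from the standard to the mean-field one give the same predictor.

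## 1 Introduction

A very wide network with Gaussian weights behaves like a Gaussian process, the NNGP, whose kernel does not depend on the labels (Neal, 1996; Lee et al., 2018). Fischer et al. (2024) proposed a picture of how finite networks escape this limit. The prior is a mixture of Gaussian processes with a fluctuating kernel. The labels push on that kernel, and response functions carry the push across layers. Critical points, where responses decay most slowly, should therefore play a special role in feature learning.

Their support for this link to criticality is a first-order expansion around the NNGP, together with simulations. It leaves three questions open. At what depth do fluctuations take control of the posterior? Which fluctuations do so? Do they change the prediction on unseen inputs?

We answer these questions for the ReLU network at its critical point, the initialization of He et al. (2015). Such a network makes the activation vectors of different inputs parallel: their angle in layer $l$ is about $3\pi/l$. It does nothing to equalize their lengths. The ratio of two lengths fluctuates in the first layers, while the vectors still point in different directions, and is then carried to the output undamped.

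The network thus has two ways to fit labels. It can use the residual angles, which memorizes the labels and costs of order $\gamma L^2$ in log-probability. Or it can tilt its first layers so that the lengths encode the target, which costs of order $\sqrt{\gamma N}$. The two costs cross when $\gamma L^4$ is of order $N$.

We prove the following results.

- The posterior has a continuous phase transition at an explicit depth of order $(N/\gamma)^{1/4}$. We obtain the predictor, kernel and evidence on both sides of it (Theorem 1).
- Far beyond the transition, the kernel aligns completely with the target and the predictor is an explicit minimum-norm interpolant. With a free readout bias this holds up to depth $o(N/\log N)$. It includes the infinite-depth limit of mean-field networks (Theorem 2).
- The feature is created in the first $O(1)$ layers, with an explicit profile (Theorem 3).
- The limiting predictor is consistent whenever $\gamma L^4/N$ does not vanish, although the NNGP predicts a constant in the same limit (Corollary 4).

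## 2 Related works

The edge of chaos of feed-forward networks was studied by Poole et al. (2016) and Schoenholz et al. (2017). Hayou et al. (2019) found the $1/l$ decay of angles for ReLU. Hanin and Nica (2020) showed that squared lengths are asymptotically log-normal with variance $5L/N$. The ratio $L/N$ also organizes the perturbation theory of Roberts et al. (2022). Jakub and Nica (2024) and Li and Nica (2024) describe the collapse of angles at finite width. This collapse is the usual reason for *shaping* the activation, that is, making it nearly linear as the depth grows (Li et al., 2022).

Bayesian posteriors at large depth and width are known for linear networks (Li and Sompolinsky, 2021; Hanin and Zlokapa, 2023). For shaped networks, Hanin and Zlokapa (2024) and Hanin and Jiang (2026) obtain explicit formulas to first order in $LP/N$, where $P$ is the number of samples. Those works allow $P$ to grow. We keep $P$ fixed, but treat the unshaped ReLU and an effect that is not analytic in the control parameter.

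At fixed depth, adaptive kernels are described by self-consistency equations or variational problems (Seroussi et al., 2023; Yang et al., 2023; Fischer et al., 2024; Lauditi et al., 2025). Rigorous large deviation principles at fixed depth are due to Macci et al. (2024), Andreis et al. (2025) and Papagiannouli et al. (2026). For non-linear networks these variational problems are in general solved numerically. Transitions into feature learning have been derived by physics methods for two-layer networks (Rubin et al., 2024) and recurrent networks (Bauer et al., 2026). The transition found here is driven by depth.

Our proofs use exponential tilting, and feedback controls in the spirit of Dupuis and Ellis (1997). The Gaussian integrals in (3) are those of Cho and Saul (2009). That two quadratic penalties on the factors of a product yield an unsquared norm is familiar from Grandvalet (1998).

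## 3 Bayesian posterior of a critical ReLU network

Let $x_1,\dots,x_n\in\mathbb R^D$ be distinct unit vectors. The first $P$ carry labels $y_1,\dots,y_P$, not all equal, with mean $\bar y$. The others are test inputs. With $\phi(h)=\max(h,0)$, the network is

$$
h^{(0)}_\alpha=W^{(0)}x_\alpha,\qquad h^{(l)}_\alpha=W^{(l)}\phi(h^{(l-1)}_\alpha)\quad(1\le l<L),\qquad f_\alpha=W^{(L)}\phi(h^{(L-1)}_\alpha)+b .
$$

All hidden layers have width $N$. The weights are independent centered Gaussians, with variance $1$ in $W^{(0)}$, variance $2/N$ in the hidden layers, and variance $2/(\gamma N)$ in the readout. The feature scale $\gamma=1$ is the standard parametrization, and $\gamma=N$ is the mean-field one. The readout bias has a fixed prior variance $g_b\in(0,\infty]$, where $g_b=\infty$ means a flat prior.

The posterior is the probability measure with normalization

$$
Z=\int db\;e^{-b^2/2g_b}\;\mathbb E\exp\Big(-\frac1{2\kappa}\sum_{\alpha\le P}(y_\alpha-f_\alpha)^2\Big).
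$$

The kernels are $C^{(0)}_{\alpha\beta}=x_\alpha\cdot x_\beta$ and $C^{(l)}_{\alpha\beta}=\frac2N\phi(h_\alpha^{(l-1)})\cdot\phi(h_\beta^{(l-1)})$.

Throughout, the data are fixed and $N,L\to\infty$. For some constant $c_0>0$ we assume

$$
c_0\le\gamma\le \frac N{c_0},\qquad N^{-1/c_0}\le\kappa\le\frac1{c_0N},\qquad 
L=\begin{cases}o(N/\log N)&\text{if } g_b=\infty,\\ o(\sqrt N)&\text{if } g_b<\infty.\end{cases}\tag{1}
$$

We also assume that the following limits exist:

$$
\nu=\lim\Big(1+\frac1{\gamma g_b}\Big),\qquad \lambda=\lim\frac{4}{81\pi^4\nu}\,\frac{\gamma L^4}{N}\in[0,\infty].\tag{2}
$$

For a flat prior on the bias, $\nu=1$.

### 3.1 The kernel of fluctuations

Let $\xi,\xi'$ be standard Gaussians with correlation $\cos\vartheta$, and let $t=2\sin(\vartheta/2)$ be the corresponding chord. Define

$$
\begin{aligned}
F(t)^2&=2\,\mathbb E\big(\phi(\xi)-\phi(\xi')\big)^2=2-\tfrac2\pi\big[\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big],\\
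V(t)&=\mathbb E\big(\phi(\xi)^2-\phi(\xi')^2\big)^2=3-\tfrac1\pi\big[3\sin\vartheta\cos\vartheta+(\pi-\vartheta)(1+2\cos^2\vartheta)\big].
\end{aligned}\tag{3}
$$

The function $F$ is the NNGP recursion for chords, and $F^l$ denotes its $l$-th iterate. The function $V$ is a component of the four-point vertex that drives kernel adaptation in Fischer et al. (2024). We sum it along the NNGP trajectory:

$$
\Delta(x,x')=\sum_{l\ge0}V\big(F^l(|x-x'|)\big).
$$

For an array of chords $t=(t_{\alpha\beta})$, put $\mathbf V(t)_{\alpha\beta}=\frac12[V(t_{\alpha1})+V(t_{\beta1})-V(t_{\alpha\beta})]$ for $2\le\alpha,\beta\le n$. With $t^{(0)}_{\alpha\beta}=|x_\alpha-x_\beta|$, let

$$
\Omega_k=\sum_{l<k}\mathbf V\big(F^l(t^{(0)})\big),\qquad \Omega=\Omega_\infty,\qquad \|f\|^2=(f-f_1)^{\mathsf T}\Omega^{-1}(f-f_1).
$$

The series converge and $\Omega$ is positive definite (Appendix A). We identify $\mathbb R^{n-1}$ with the vectors in $\mathbb R^n$ whose first entry is zero.

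The seminorm $\|\cdot\|$ is the reproducing-kernel seminorm of $-\Delta/2$. Its dual norm on vectors $c$ with zero sum is given by $\|c\|_*^2=-\frac12\sum c_\alpha c_\beta\Delta(x_\alpha,x_\beta)$, so it does not depend on the choice of $x_1$.

For $0<\lambda<\infty$, let $\hat f_\lambda\in\mathbb R^n$ be the minimizer in

$$
\Phi(\lambda)=\min_f\Big\{\sqrt\lambda\,\|f\|+\frac\lambda2\sum_{\alpha\le P}(y_\alpha-f_\alpha)^2\Big\}.\tag{4}
$$

It is unique: the objective is strictly convex in the training values, and these determine the extension of least seminorm. We set $\hat f_0=\bar y$ and $\Phi(0)=0$. We let $\hat f_\infty$ be the interpolant of the labels with least seminorm.

Let $\tilde y=y-\bar y$, and let $K$ be the $P\times P$ matrix $-\frac12\Delta(x_\alpha,x_\beta)$ with centered rows and columns. The *susceptibility* of the task is

$$
\chi=\tilde y^{\mathsf T}K\tilde y>0 .
$$

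Inserting $\sqrt\lambda\|f\|=\inf_{\mu>0}\frac12(\mu+\lambda\|f\|^2/\mu)$ into (4) gives

$$
\Phi(\lambda)=\min_{\mu\ge0}\tfrac12\big[\mu+\lambda\,\tilde y^{\mathsf T}(\mathbb I+\mu K)^{-1}\tilde y\big].
$$

The bracket is strictly convex in $\mu$ and has slope $1-\lambda\chi$ at zero. Hence:

- For $\lambda\chi\le1$, the minimizer is $\mu=0$ and $\hat f_\lambda=\bar y$.
- For $\lambda\chi>1$, the vector $\hat f_\lambda$ is the non-constant kernel ridge regression with kernel $-\Delta/2$ and ridge $1/\mu$.

The order parameter $\mu$ grows linearly in $\lambda\chi-1$ near the threshold, where $\Phi''$ jumps.

### 3.2 Feature learning sets in at a continuous transition

Let $\Pi$ be the centering matrix on $\mathbb R^n$. Limits of random quantities in the theorems are in posterior probability.

**Theorem 1.** *Assume (1) and (2) with $\lambda<\infty$, and write $\hat f=\hat f_\lambda$.*

*(a) On training inputs, $f_\alpha\to y_\alpha$. On test inputs, $f_\alpha\to\hat f_\alpha$.*

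*(b) The centered output kernel satisfies*

$$
\frac{2L^2}{9\pi^2}\,\Pi C^{(L)}\Pi\;\longrightarrow\;\Pi+\nu\sqrt\lambda\;\frac{(\Pi\hat f)(\Pi\hat f)^{\mathsf T}}{\|\hat f\|},
$$

*where the last term is read as zero for $\lambda\chi\le1$.*

*(c) The evidence satisfies $-\log Z=\dfrac{9\pi^2N}{2L^2}\big(\nu\Phi(\lambda)+o(1)\big)$.*

The term $\Pi$ in (b) is the limit of the NNGP kernel, which is white noise. The second term is the learned feature, and it extends to the test inputs. It appears at the depth

$$
L_c=\frac{3\pi}{\sqrt2}\Big(\frac{\nu N}{\gamma\chi}\Big)^{1/4}.
$$

At this depth $L/N=O(N^{-3/4})$. Since $\hat f_\lambda$ is constant on a whole interval around $\lambda=0$, no finite order of an expansion in $\lambda$ detects the transition.

### 3.3 All feature scales share one infinite-depth limit

**Theorem 2.** *Assume (1) and (2) with $\lambda=\infty$. Write $\hat f=\hat f_\infty$ and $R=\|\hat f\|$. Then $f\to\hat f$ on all inputs, and*

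$$
\frac{\Pi C^{(L)}\Pi}{\operatorname{tr}\Pi C^{(L)}\Pi}\longrightarrow\frac{(\Pi\hat f)(\Pi\hat f)^{\mathsf T}}{|\Pi\hat f|^2}.
$$

*In particular, on the training set the centered kernel alignment of $C^{(L)}$ with $yy^{\mathsf T}$ tends to one. The evidence satisfies*

$$
-\log Z=(1+o(1))\min_{\Lambda\in\mathbb R}\Big\{\frac{N\Lambda^2}{10L}+R\sqrt{\nu\gamma N}\,e^{-\Lambda/2}\Big\}.
$$

For $\gamma=N$ we have $\lambda=\infty$ however slowly $L$ grows. The theorem therefore also gives the iterated limit, first $N\to\infty$ and then $L\to\infty$, of mean-field networks.

## 4 How criticality turns fluctuations into features

### 4.1 The first layers write the feature

Define the relative log-lengths $r^{(l)}_\alpha=\frac12\log\big(C^{(l)}_{\alpha\alpha}/C^{(l)}_{11}\big)$.

**Theorem 3.** *Assume (1) and (2) with $1<\lambda\chi\le\infty$, and write $\hat f=\hat f_\lambda$. Up to sign, the direction of $r^{(L)}$ converges to that of $(\hat f_\alpha-\hat f_1)_\alpha$. For every sequence of layers $k\le L$,*

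$$
\big|r^{(k)}-\Omega_k\Omega^{-1}r^{(L)}\big|\big/\big|r^{(L)}\big|\to0 .
$$

*If $\lambda<\infty$, all angles in all layers equal their NNGP values up to a factor $1+o(1)$.*

Because $\Omega_k\Omega^{-1}=\mathbb I+O(1/k)$, all but a fraction $O(1/k)$ of the feature is present after $k$ layers. The later layers shrink the angles until the feature becomes visible in the kernel.

### 4.2 The forward-backward loop becomes unstable

The threshold has a simple reading in the language of Fischer et al. (2024). This paragraph is heuristic and is not used in the proofs. Take $g_b=\infty$ and $\varepsilon^2=9\pi^2/2L^2$. The error signal at the output is about $\gamma\tilde y\tilde y^{\mathsf T}/2\varepsilon^4$. It exerts no force on the lengths at $r=0$, because $\tilde y$ has zero sum. Once $r\ne0$, it exerts the force $\gamma\varepsilon^{-4}\tilde y\,(\tilde y\cdot r)$. This force reaches every layer undamped, and the fluctuations convert it into a displacement with compliance $K/N$. The gain of the loop is $\lambda\chi$.

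There is also an exact relation between weight variance and output scale. By homogeneity, hidden variance $g/N$ together with readout variance $g/(\gamma_0N)$ is equivalent to our model with $\gamma=\gamma_0(2/g)^L$. For $\gamma_0=1$ and $L=N^a$ with $0<a<1/4$, the transition therefore occurs at

$$
\log\frac2g=\frac{(1-4a)\log N+O(1)}{L}.
$$

This lies slightly on the ordered side of the critical value $g=2$. Fischer et al. observed the strongest adaptation on the same side in erf networks.

### 4.3 The learned feature generalizes

**Corollary 4.** *Let $D\ge2$, and let $x_1,x_2,\dots$ be distinct and dense in the sphere. Let $y_\alpha=f^*(x_\alpha)$, where $\|f^*\|$ is bounded uniformly over finite sets of inputs, as it is for every polynomial. For every $\lambda\in(0,\infty]$, the limiting test prediction $\hat f_\lambda(x)$ converges to $f^*(x)$ as $P\to\infty$, uniformly in the test input $x$. For $\lambda=0$ it is constant in $x$ for every $P$.*

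The proof is in Appendix A.

## 5 Discussion

For the critical ReLU network, the link between fluctuations and feature learning takes an exact form. The covariance of the kernel fluctuations sets the threshold for learning, through $\chi$, and it is also the kernel with which the network predicts. The collapse of the NNGP does not make the posterior degenerate. It makes memorization expensive, and so forces the network to use fluctuations that are negligible under the prior at that depth.

**Limitations.** The data set is fixed while $N,L\to\infty$, and Corollary 4 takes $P\to\infty$ afterwards. The mechanism uses inputs of equal norm, no hidden biases, a readout bias and small label noise. The limiting predictor is a kernel estimator with a data-dependent ridge, so we claim an advantage over the network's own NNGP but not over all kernel methods. We give no convergence rates or simulations, and we do not study the time needed to sample the posterior.

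**Outlook.** It remains to let $P$ grow with $N$ and $L$, to resolve the window around $\lambda\chi=1$, and to treat depths $L\gtrsim\sqrt N$ with a proper prior on the bias. Smooth activations at a critical point with non-zero bias variance damp differences in length. We therefore expect them to belong to a different universality class.

# Appendix

Below, $c,C$ are positive constants independent of $N$ and $L$, and $\mathbb P$ is the prior. We describe $C^{(l)}$ by three sets of variables: $\Lambda_l=\log C^{(l)}_{11}$, the vector $r^{(l)}$, and the chords $t^{(l)}_{\alpha\beta}=(2-2\rho^{(l)}_{\alpha\beta})^{1/2}$, where $\rho^{(l)}$ is the correlation matrix. We write $\Lambda=\Lambda_L$, and $\hat t$ for the largest chord in a layer.

## A Properties of the fluctuation kernel

**Lemma 5.**

*(i) On $(0,2]$, $F$ is increasing, $F(t)/t$ is decreasing, and $t^2/2\le F(t)^2<t^2$. Moreover $F(t)=t-t^2/3\pi+O(t^3)$, $\;1/F(t)\ge1/t+c$, and $lF^l(t)\to3\pi$.*

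*(ii) $V(t)=2t^2+O(t^3)$, $\;\Delta(x,x')\le C|x-x'|$, and $\Omega-\Omega_k=O(1/k)$.*

*(iii) $\Omega_k$ is positive definite for $k\ge2$. The seminorm of a polynomial is bounded uniformly over finite sets of inputs.*

*(iv) Suppose that $t_l,\bar t_l\in(0,2]$ satisfy $t_{l+1}=F(t_l)e^{c_l+q_l}$ and $\bar t_{l+1}=F(\bar t_l)e^{c_l}$. Then*

$$
|\log(t_l/\bar t_l)|\le|\log(t_0/\bar t_0)|+2\max_{k\le l}\Big|\sum_{i<k}q_i\Big|.
$$

*Proof.* (i) Consider the correlation map $k(\rho)=1-F^2/2$, where $\rho=\cos\vartheta$. It satisfies $k(-1)=0$, $k(1)=1$, $k'=1-\vartheta/\pi$ and $k''=1/(\pi\sqrt{1-\rho^2})$. So it is increasing and strictly convex, and $F^2/t^2=(1-k(\rho))/(1-\rho)$ is the slope of a secant. This gives the first three claims. The expansion follows from (3). The function $1/F(t)-1/t$ is then positive and continuous, with limit $1/3\pi$ at zero, which gives the rest.

(ii) Expand (3), and use $F^l(t)\le1/(1/t+cl)$.

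(iii) By the Hermite expansion, $3-V=2\mathbb E\,\phi(\xi)^2\phi(\xi')^2$ is a power series in $\rho$ with non-negative coefficients. Those of $\rho$ and $\rho^2$ are positive. The series of $k$ has non-negative coefficients, which are positive in degree one and in all even degrees. Hence $3-V\circ F^l$ has non-negative coefficients $b_{l,i}$, and all $b_{1,i}$ are positive. For $c$ with zero sum,

$$
-\sum_{\alpha,\beta}c_\alpha c_\beta V\big(F^l(t^{(0)}_{\alpha\beta})\big)=\sum_ib_{l,i}\Big|\sum_\alpha c_\alpha x_\alpha^{\otimes i}\Big|^2 .
$$

For $l=1$ and $c\neq0$ this is positive, since polynomials interpolate on finite sets. The same identity gives $|\sum c_\alpha f(x_\alpha)|\le C_f\|c\|_*$ for each polynomial $f$.

(iv) By (i), the slopes of $x\mapsto\log F(e^x)$ lie in $[0,1]$. So $\delta_l=\log(t_l/\bar t_l)$ obeys $\delta_{l+1}=b_l\delta_l+q_l$ with $b_l\in[0,1]$. The $q_i$ enter $\delta_l$ with non-decreasing weights in $[0,1]$. Now sum by parts. ∎

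*Proof of Corollary 4.* Let $R^*$ bound $\|f^*\|$. Comparing $\hat f_\lambda$ with $f^*$ gives $\|\hat f_\lambda\|\le R^*$ and $\sum_{\alpha\le P}(y_\alpha-\hat f_\lambda(x_\alpha))^2\le2R^*/\sqrt\lambda$. By duality, the error $g=\hat f_\lambda-f^*$ satisfies

$$
|g(x)-g(x_\alpha)|\le2R^*\Delta(x,x_\alpha)^{1/2}\le C|x-x_\alpha|^{1/2}.
$$

Fix $\delta$ and $k$. For large $P$, every ball of radius $\delta$ on the sphere contains $k$ training inputs, and at one of them $|g|\le C/\sqrt k$. Thus $|g(x)|\le C(\sqrt\delta+1/\sqrt k)$ for all $x$. ∎

## B One layer

By homogeneity, the step from $C^{(l)}$ to $C^{(l+1)}$ is determined by the standardized preactivations. Given the past, these are $N$ independent copies of $\xi\sim\mathcal N(0,\rho^{(l)})$.

Suppose all chords are positive, and put $\psi=\sqrt2\phi$. Let $X(\xi)$ be the vector with components

$$
U_\alpha=\psi(\xi_\alpha)^2-1,\qquad S_{\alpha\beta}=\frac{U_\alpha-U_\beta}{t_{\alpha\beta}},\qquad T_{\alpha\beta}=\frac{(\psi(\xi_\alpha)-\psi(\xi_\beta))^2}{F(t_{\alpha\beta})^2}-1\qquad(\alpha\ne\beta).
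$$

These variables are centered. They are bounded by $C(1+\xi_\alpha^2+\xi_\beta^2+\zeta^2)$, where $\zeta=(\xi_\alpha-\xi_\beta)/t_{\alpha\beta}$ is a standard Gaussian. Hence $\mathbb Ee^{c|X|}\le2$, *uniformly in the chords*.

A bar over these variables denotes the average over the $N$ neurons. We call a step *regular* if $|\bar X|\le1/10$. We also set

$$
G_\alpha=\tfrac12(U_\alpha-U_1)=\tfrac12t_{\alpha1}S_{\alpha1},\qquad A_{\alpha\beta}=\tfrac12T_{\alpha\beta}-\tfrac14(U_\alpha+U_\beta).
$$

**Lemma 6.** *After a regular step all lengths and chords are positive, and their new (primed) values satisfy*

$$
\Lambda'-\Lambda=\bar U_1+O(|\bar X|^2),\qquad r'-r=\bar G+O(\hat t\,|\bar X|^2),\qquad \log\frac{t'_{\alpha\beta}}{F(t_{\alpha\beta})}=\bar A_{\alpha\beta}+O(|\bar X|^2).\tag{5}
$$

*Moreover,*

$$
\operatorname{Var}U_1=5,\qquad\operatorname{Cov}G=\mathbf V(t),\qquad\operatorname{Cov}(G,U_1)=O(\hat t^2),\qquad\operatorname{Cov}(A_{\alpha\beta},U_1)=-2+O(\hat t^{1/2}).\tag{6}
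$$

*Proof.* We have $C'_{\alpha\alpha}=C_{\alpha\alpha}(1+\bar U_\alpha)$. Therefore $r'_\alpha-r_\alpha=\frac12\log\big(1+t_{\alpha1}\bar S_{\alpha1}/(1+\bar U_1)\big)$, which gives the first two expansions.

Put $a_\alpha=(1+\bar U_\alpha)^{1/2}$. The law of cosines gives

$$
F(t_{\alpha\beta})^2(1+\bar T_{\alpha\beta})=(a_\alpha-a_\beta)^2+a_\alpha a_\beta\,t'^2_{\alpha\beta}.
$$

Here $(a_\alpha-a_\beta)^2=t_{\alpha\beta}^2\bar S_{\alpha\beta}^2/(a_\alpha+a_\beta)^2\le F(t_{\alpha\beta})^2\bar S_{\alpha\beta}^2$. This gives the third expansion.

The first three identities in (6) follow from $\mathbb E\psi^4=6$, $\;\mathbb E(G_\alpha-G_\beta)^2=V(t_{\alpha\beta})$ and $\operatorname{Cov}(G_\alpha,U_1)=-V(t_{\alpha1})$.

For the last one we may assume $\hat t\le1$. Let $\xi_0$ be the standardized sum $\xi_\alpha+\xi_\beta$, which is independent of $\zeta$. Each of $U_1,U_\alpha,U_\beta$ is within $O(\hat t)$ of $\psi(\xi_0)^2-1$ in $L^2$. The variables $\xi_\alpha,\xi_\beta$ have opposite signs with probability $O(\hat t)$. Outside that event, $T_{\alpha\beta}+1=2\zeta^2\mathbf 1_{\xi_0>0}(1+O(\hat t))$. By Cauchy–Schwarz,

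$$
\operatorname{Cov}(T_{\alpha\beta},U_1)=\mathbb E\big[2\cdot\mathbf 1_{\xi_0>0}(2\xi_0^2-1)\big]+O(\hat t^{1/2})=1+O(\hat t^{1/2}).
$$

Hence $\operatorname{Cov}(A_{\alpha\beta},U_1)=\frac12-\frac52+O(\hat t^{1/2})$. ∎

For a small vector $\theta$, *tilting by $\theta$* means multiplying the law of each neuron by $e^{\theta\cdot X-\mathcal W(\theta)}$, where $\mathcal W(\theta)=\log\mathbb Ee^{\theta\cdot X}$. The uniform exponential moment gives

$$
\mathcal W(\theta)=\tfrac12\operatorname{Var}(\theta\cdot X)+O(|\theta|^3),\qquad\mathbb E_\theta X=\operatorname{Cov}(X,\theta\cdot X)+O(|\theta|^2).\tag{7}
$$

The tilted variables are still uniformly sub-exponential. So $\mathbb E_\theta|\bar X-\mathbb E_\theta X|^{4}\le C/N^2$, and Bernstein's inequality gives

$$
\mathbb P_\theta\big(|\bar X-\mathbb E_\theta X|\ge x\big)\le Ce^{-cNx^2}\qquad(0\le x\le1).
$$

In particular, a step is irregular with probability at most $Ce^{-cN}$.

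For small $|\theta|$ and $\sigma\ge0$ we also have

$$
\mathbb E\big[e^{N\theta\cdot\bar X+N\sigma|\bar X|^2};\text{ regular}\big]\le\exp\Big(\frac N2\operatorname{Var}(\theta\cdot X)+CN(|\theta|+\sigma)^3+C\sigma\Big).\tag{8}
$$

To see this, tilt by $\theta$ and use $|\bar X|^2\le C|\theta|^2+2|\bar X-\mathbb E_\theta X|^2$. Integrating Bernstein's bound over $x\le1$ shows that the second term contributes a factor at most $1+C\sigma$.

## C Upper bounds on the prior

In this appendix and the next, $L=o(N/\log N)$, and $\varepsilon>0$ is any sequence with

$$
\varepsilon^2\le C\,\frac{\log L}L,\qquad s:=N\varepsilon^2\gg\log N .\tag{9}
$$

Here $\varepsilon$ will be the size of the learned lengths, and $s$ the speed of the large deviations.

Let $\ell=\lfloor\min(L,\varepsilon^{-3/2})\rfloor$ and $\eta=\varepsilon^{1/8}$. Let $\mathcal G$ be the event that all steps are regular and that

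$$
\big|\log t^{(k+i)}_{\alpha\beta}-\log F^i(t^{(k)}_{\alpha\beta})\big|\le\eta\qquad\text{for all }\alpha\ne\beta,\ i\le\ell,\ k+i\le L .
$$

**Lemma 7.** *We have $\mathbb P(\mathcal G^c)\le\exp(-cs\varepsilon^{-1/4})$, and $\varepsilon^{-1/4}\gg\log L$. Uniformly on $\mathcal G$,*

$$
\hat t^{(L)}\le\frac C\ell,\qquad\sum_{l<L}(\hat t^{(l)})^2\le C,\qquad\sum_{l<L}\big|\mathbf V(t^{(l)})-\mathbf V(F^l(t^{(0)}))\big|\to0 .
$$

*Proof.* Fix a pair of inputs, and let $q_l=\log(t^{(l+1)}/F(t^{(l)}))$. By (5) and (8), for $1/N\le\theta\le c$,

$$
\mathbb E\big[e^{\pm N\theta q_l};\text{ regular}\mid\text{past}\big]\le e^{CN\theta^2}.
$$

Apply the maximal inequality to the resulting non-negative supermartingales, set to zero at the first irregular step. Take $\theta=c'\eta/\ell$ with $c'$ small. Within a given window of $\ell$ regular steps, some partial sum of the $q_l$ then exceeds $\eta/2$ in modulus with probability at most $2e^{-cN\eta^2/\ell}$.

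Now $N\eta^2/\ell\ge s\varepsilon^{-1/4}$. Lemma 5(iv) and a union bound over pairs, windows and irregular steps give the first claim.

On $\mathcal G$ we have $t^{(l)}=F^l(t^{(0)})(1+o(1))$ for $l\le\ell$, and $\hat t^{(l)}\le C/\ell$ for $l\ge\ell$. The remaining claims follow because $L/\ell^2\to0$. ∎

Fix any sequence of layers $k\le L$, and put

$$
u=r^{(L)}/\varepsilon,\qquad d=\big(r^{(k)}-\Omega_k\Omega^{-1}r^{(L)}\big)/\varepsilon .
$$

**Lemma 8.** *Let $p=O(s)$ and $B=5Lp^2/2N$. For fixed $j,j'\in\mathbb R^{n-1}$,*

$$
\mathbb E\big[e^{p\Lambda+s\,j\cdot u+s\,j'\cdot d};\mathcal G\big]\le\exp\Big(B+\frac s2\big(j^{\mathsf T}\Omega j+j'^{\mathsf T}\Omega j'\big)+o(s)\Big).
$$

*Proof.* The exponent equals

$$
\sum_{l<L}\big[p(\Lambda_{l+1}-\Lambda_l)+N\varepsilon\, j_l\cdot(r^{(l+1)}-r^{(l)})\big],\qquad j_l=j-\Omega^{-1}\Omega_kj'+j'\mathbf 1_{l<k}.
$$

By (5), on a regular step the summand is at most $N\theta\cdot\bar X+N\sigma|\bar X|^2$, where

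$$
\theta\cdot X=\frac pNU_1+\varepsilon j_l\cdot G,\qquad|\theta|+\sigma\le C(\varepsilon^2+\varepsilon\hat t).
$$

By (6) and (8), the logarithm of its conditional exponential moment, restricted to a regular step, is at most

$$
\frac{5p^2}{2N}+\frac s2\,j_l^{\mathsf T}\mathbf V(t^{(l)})j_l+C\big(N\varepsilon^3\hat t^2+N\varepsilon^6+\varepsilon^2+\varepsilon\hat t\big).
$$

Subtract these bounds from the summands and exponentiate. The result, set to zero at the first irregular step, is a supermartingale.

On $\mathcal G$ the error terms sum to $O(s\varepsilon+sL\varepsilon^4+\log L)=o(s)$. By Lemma 7, the quadratic forms sum to at most

$$
j^{\mathsf T}\Omega j+j'^{\mathsf T}(\Omega_k-\Omega_k\Omega^{-1}\Omega_k)j'+o(1).
$$

Since $\Omega_k\le\Omega$, the claim follows. ∎

Define the measure $\mathbb M=e^{p\Lambda-B}\mathbf 1_{\mathcal G}\,\mathbb P$. Lemma 8 has three consequences.

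- **(U1)** The $\mathbb M$-measure of the event that $(u,d)$ lies within $\delta$ of a fixed point $(u_0,d_0)$ is at most $\exp\big(-\frac s2[\|u_0\|^2+\|d_0\|^2-O(\delta)-o(1)]\big)$. Take $j=\Omega^{-1}u_0$ and $j'=\Omega^{-1}d_0$.
- **(U2)** For each $M$, $\int e^{Ms(|u|+|d|)}d\mathbb M\le e^{C_Ms}$.
- **(U3)** If $L\varepsilon^2\to0$, there is a sequence $\delta_N\to0$ with $s^{-1}\log\mathbb P(\mathcal G,|\Lambda|>\delta_N)\to-\infty$. Take $p=\pm Ms$ with $M$ arbitrary, for which $B=o(s)$.

## D Lower bound on the prior by feedback

At small label noise, the lengths must match their target to within the residual angle, which can be far smaller than $\varepsilon$. A large deviation lower bound on balls of radius $\delta\varepsilon$ is then too coarse. We steer the lengths to the required precision.

**Lemma 9.** *Let $0\le p=O(s)$, $B=5Lp^2/2N$ and $\Lambda_*=5Lp/N$. Fix $u_0\in\mathbb R^{n-1}$ and a small $\delta>0$, and let $r_*=\log(1+\varepsilon u_0)$ entrywise. There is a deterministic $\bar t\le C/L$, with $C$ independent of $\delta$, such that the event*

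$$
\mathcal E=\Big\{|\Lambda-\Lambda_*|\le\delta,\quad\max_{\alpha\ne\beta}\big|\log(t^{(L)}_{\alpha\beta}/\bar t)\big|\le\delta,\quad|r^{(L)}-r_*|\le\delta\bar t\Big\}
$$

*satisfies $\mathbb P(\mathcal E)\ge\exp\big(-B-s(\frac12\|u_0\|^2+\delta)\big)$ for large $N$.*

*Proof.* We construct a law $\tilde{\mathbb P}$ by tilting step $l$ with a vector $\theta_l$ that depends on the past. Fix a large integer $m$. Constants $C$ do not depend on $m$, while $o(\cdot)$ terms may.

*Step 1: writing the feature.* For $l<m$ take

$$
\theta_l\cdot X=\frac pNU_1+\varepsilon\,(\Omega_m^{-1}u_0)\cdot G .
$$

Note that $N^{-1/2}=o(\varepsilon)$. By (5)–(7), with $\tilde{\mathbb P}$-probability tending to one these steps are regular and

$$
\Lambda_m=o(1),\qquad t^{(m)}=F^m(t^{(0)})+o(1),\qquad r^{(m)}=r_*+o(\varepsilon).
$$

Define $\bar t_m=3\pi/m$, $\;\bar t_{l+1}=F(\bar t_l)e^{-2p/N}$ and $\bar t=\bar t_L$. Lemma 5(i) gives $\bar t_l\le C/l$. For $l\geq m$, put $E_l=(r^{(l)}-r_*)/\bar t_l$.

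For large $m$, with probability tending to one, $|E_m|\le\varepsilon$ and $|\log(t^{(m)}_{\alpha\beta}/\bar t_m)|\le\delta/2$ for all $\alpha\ne\beta$. If this fails, or as soon as a step is irregular, we stop tilting. Expectations in Steps 2 and 3 are restricted to the event that Step 1 succeeds.

*Step 2: holding it in place.* Let $\tau$ be the first $l>m$ at which one of the following occurs, with $\tau=L$ if none does:

- the preceding step was irregular;
- $|E_l|>1$;
- $|\log(t^{(l)}_{\alpha\beta}/\bar t_l)|>\delta$ for some $\alpha\ne\beta$.

We do not tilt from $\tau$ on. After an irregular step we define the new variables, for bookkeeping only, by the linear terms in (5).

For $m\le l<\tau$, Lemma 5(ii) gives

$$
\mathbf V(t^{(l)})=\bar t_l^{\,2}\big(\mathbb I+\mathbf 1\mathbf 1^{\mathsf T}+O(\delta+1/m)\big)\ge\tfrac12\bar t_l^{\,2}\,\mathbb I .
$$

Choose the gain $a_l=C_1(1/l+\varepsilon^2)$, with $C_1$ so large that $(\bar t_l/\bar t_{l+1})^2\le1+a_l/4$. Then $a_l$ is small and decreasing, and $\sum_la_l\le C\log L$. Take

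$$
\theta_l\cdot X=\frac pNU_1-a_l\bar t_l\,\big(\mathbf V(t^{(l)})^{-1}E_l\big)\cdot G,\qquad\text{so that}\qquad|\theta_l|\le C(\varepsilon^2+a_l|E_l|).
$$

By (5)–(7),

$$
E_{l+1}=\frac{\bar t_l}{\bar t_{l+1}}\big[(1-a_l)E_l+\zeta_l+R_l\big].
$$

Given the past, $\zeta_l$ is centered with second moment at most $C/N$. The conditional $L^2$ norm of $R_l$ is at most

$$
C\big(\varepsilon^2\bar t_l+|\theta_l|^2+1/N\big)\le C\big(a_l\varepsilon^2+a_l^2|E_l|+1/N\big).
$$

Using $|x+R|^2\le(1+a_l/4)|x|^2+(1+4/a_l)|R|^2$ and $Na_l\ge1$, we obtain

$$
\tilde{\mathbb E}\big[|E_{l+1}|^2\mid\text{past}\big]\le(1-a_l)|E_l|^2+C\big(1/N+a_l\varepsilon^4\big).
$$

Sum this over $m\le l<\tau$, once as it stands and once after multiplying by $a_l\ge a_{l+1}$. This gives

$$
\tilde{\mathbb E}\Big[|E_\tau|^2+\sum a_l|E_l|^2\Big]\le\varepsilon^2+C\Big(\frac LN+\varepsilon^4\log L\Big)=o\Big(\frac1{\log L}\Big),\tag{10}
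$$

$$
N\,\tilde{\mathbb E}\sum a_l^2|E_l|^2\le a_ms+C\log L+CN\varepsilon^4\sum a_l^2\le\frac{Cs}m+o(s).\tag{11}
$$

By Cauchy–Schwarz, (10) implies $\tilde{\mathbb E}\sum a_l|E_l|\to0$. As $L\varepsilon^4\to0$, also $\tilde{\mathbb E}\sum|\theta_l|^2\to0$.

*Step 3: no stopping condition occurs.* By (5)–(7), for $m\le l<\tau$ each of

$$
\Lambda_{l+1}-\Lambda_l-\frac{5p}N\qquad\text{and}\qquad\log\frac{t^{(l+1)}_{\alpha\beta}}{F(t^{(l)}_{\alpha\beta})}+\frac{2p}N
$$

is a martingale increment of variance $O(1/N)$ plus a remainder. The conditional $L^1$ norm of the remainder is at most

$$
C\big(\varepsilon^2l^{-1/2}+a_l|E_l|+|\theta_l|^2+1/N\big).
$$

These bounds sum to $o(1)$ in expectation, and $L/N\to0$. By Doob's inequality, all partial sums are uniformly $o(1)$ in probability.

An irregular step occurs with probability at most $CLe^{-cN}$. In its absence, Lemma 5(iv) keeps all $|\log(t^{(l)}_{\alpha\beta}/\bar t_l)|$ below $\delta/2+o(1)$ up to and including time $\tau$. By (10), $E_\tau\to0$ in probability. So with probability tending to one no stopping condition occurs, and $\tilde{\mathbb P}(\mathcal E)\to1$.

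*Step 4: the cost.* By (7),

$$
\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=N\sum_l\theta_l\cdot(\bar X_l-\mathbb E_{\theta_l}X)+N\sum_l\Big[\tfrac12\operatorname{Var}(\theta_l\cdot X)+O(|\theta_l|^3)\Big].
$$

The first sum is a martingale with variance $O(s\log L)=o(s^2)$. The second sum has four contributions:

- The terms quadratic in $p$ give at most $B$.
- The terms quadratic in $u_0$ from Step 1 give $\frac s2u_0^{\mathsf T}\Omega_m^{-1}u_0+o(s)$ in probability.
- The terms quadratic or cubic in the feedback give at most $CN\sum a_l^2|E_l|^2$. By (11), this exceeds $s/\sqrt m$ with probability at most $C/\sqrt m+o(1)$.
- The cross terms and the other cubic terms give $O\big(ms\varepsilon+s\sum a_l|E_l|+sL\varepsilon^4\big)$, which is $o(s)$ in probability.

Take $m$ large, and then $N$ large. With $\tilde{\mathbb P}$-probability at least $1/2$, the event $\mathcal E$ holds and $\log d\tilde{\mathbb P}/d\mathbb P\le B+\frac s2(\|u_0\|^2+\delta)$. This proves the lemma. ∎

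## E Proofs of Theorems 1–3

### E.1 Integrating out the readout

Given the hidden layers, write

$$
f_\alpha=b+\gamma^{-1/2}\big(C^{(L)}_{\alpha\alpha}\big)^{1/2}\,w\cdot e_\alpha .
$$

Here the $e_\alpha$ are unit vectors with Gram matrix $\rho^{(L)}$, and $w$ is a standard Gaussian vector in their span. The Gaussian integral over $(w,b)$ gives $Z=\mathbb E[\mathcal Ne^{-Q/2}]$, where

$$
Q=\min_{w,b}\Big\{|w|^2+\frac{b^2}{g_b}+\frac1\kappa\sum_{\alpha\le P}(y_\alpha-f_\alpha)^2\Big\}
$$

and $\mathcal N$ is the value of the integral at $y=0$.

We always have $\mathcal N\le\sqrt{2\pi\kappa}\le1$ for large $N$. If $\operatorname{tr}C^{(L)}\le N^4$, restricting the integral to polynomially small $w,b$ gives $\mathcal N\ge N^{-C}=e^{-o(s)}$.

Given the hidden layers, the posterior of $(w,b)$ is Gaussian and centered at the minimizer. Its precision form dominates both $|w|^2$ and $f_1^2/\kappa$. Therefore

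$$
\operatorname{Var}f_1\le\kappa,\qquad\operatorname{Var}(f_\alpha-f_1)\le\gamma^{-1}e^{\Lambda}|e^{r_\alpha}e_\alpha-e_1|^2.\tag{12}
$$

From now on $r$ and $t$ refer to layer $L$. Split $w=w_\parallel e_1+w_\perp$. Then $b=f_1-\gamma^{-1/2}e^{\Lambda/2}w_\parallel$, and

$$
f_\alpha-f_1=\gamma^{-1/2}e^{\Lambda/2}\Big[\big(e^{r_\alpha}(1-\tfrac12t_{\alpha1}^2)-1\big)w_\parallel+e^{r_\alpha}\,w_\perp\cdot e_\alpha\Big].\tag{13}
$$

The components of the $e_\alpha$ orthogonal to $e_1$ have the Gram matrix

$$
\tfrac12\big(t_{\alpha1}^2+t_{\beta1}^2-t_{\alpha\beta}^2\big)+O(\hat t^4).\tag{14}
$$

Finally, the kernel is

$$
C^{(L)}_{\alpha\beta}=e^{\Lambda+r_\alpha+r_\beta}\big(1-\tfrac12t_{\alpha\beta}^2\big).\tag{15}
$$

### E.2 Finite $\lambda$

Take $\varepsilon=3\pi/(\sqrt2L)$, so that $\gamma/(N\varepsilon^4)\to\nu\lambda$. Then $s\ge c\sqrt N$, condition (9) holds, $L\varepsilon^2\to0$, and $\ell=L$ for large $L$.

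By Lemma 7 and (U3), the event $\mathcal G'=\mathcal G\cap\{|\Lambda|\le\delta_N\}$ has a complement of probability at most $e^{-Ms}$, for every $M$ and large $N$. On $\mathcal G'$, all squared chords equal $2\varepsilon^2(1+o(1))$.

*The data term.* Work on $\mathcal G'$ with $u$ bounded. The matrix (14) is $\varepsilon^2(\mathbb I+\mathbf 1\mathbf 1^{\mathsf T}+o(1))$. Here $\mathbb I+\mathbf 1\mathbf 1^{\mathsf T}$ is the Gram matrix of the functionals $\zeta\mapsto\zeta_\alpha-\zeta_1$ on zero-sum vectors $\zeta\in\mathbb R^n$.

We can therefore write $w_\parallel=\sqrt\gamma z/\varepsilon$ and identify $w_\perp$ isometrically with $\sqrt\gamma\zeta/\varepsilon$, in such a way that (13) becomes

$$
f_\alpha-f_1=zu_\alpha+\zeta_\alpha-\zeta_1+o(|z|+|\zeta|).
$$

In these variables,

$$
Q=\frac\gamma{\varepsilon^2}\min_{z,\zeta,f_1}\Big\{z^2+|\zeta|^2+\frac{(e^{\Lambda/2}z-\varepsilon f_1)^2}{\gamma g_b}+\frac{\varepsilon^2}{\gamma\kappa}\sum_{\alpha\le P}(y_\alpha-f_\alpha)^2\Big\}.
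$$

We have $\gamma/\varepsilon^2=s(\nu\lambda+o(1))$, and (1) gives $\varepsilon^2/\gamma\kappa\to\infty$.

An exact fit with $z=0$ shows that the minimum is bounded. So the minimizers are bounded and fit the labels asymptotically. Conversely, every exact fit of the limiting linear equations is a limit of exact fits. Hence the minimum and the minimizer converge, uniformly for bounded $u$, to those of the strictly convex problem

$$
\mathcal L(u)=\min_{z,c}\Big\{\nu z^2+\sum_{\alpha\le P}(y_\alpha-c-zu_\alpha)^2\Big\}.
$$

In this limit, $\zeta_\alpha$ is the residual on training inputs and zero on test inputs. The conditional mean of $f_\alpha$ therefore approaches $y_\alpha$ on training inputs and $c+zu_\alpha$ on test inputs. The conditional variances vanish by (12).

*Laplace's method.* Let

$$
I(u,d)=\tfrac12\big(\|u\|^2+\|d\|^2+\nu\lambda\mathcal L(u)\big).
$$

Apply Lemma 9 with $p=0$ at a minimizer of $I$, and intersect $\mathcal E$ with $\mathcal G'$. On this event $u$ is within $O(\delta)$ of the minimizer. Letting $\delta\to0$ gives $Z\ge e^{-s\min I-o(s)}$.

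For the upper bound, $\mathcal Ne^{-Q/2}\le1$ and (U2) allow us to discard the complement of $\mathcal G'$ and large values of $(u,d)$. Cover the remaining compact set by small balls and use (U1). Any closed set of values of $(u,d)$ then contributes at most $e^{-s\inf I+o(s)}$, with the infimum taken over that set.

Thus $-\log Z=s(\min I+o(1))$, and the posterior concentrates on $\mathcal G'$ and near the minimizers of $I$.

*The minimizers.* Put $f=c+zu$. Then

$$
\tfrac12\big(\|u\|^2+\nu^2\lambda z^2\big)\ge\nu\sqrt\lambda\,\|f\|,
$$

with equality exactly when $\|u\|=\nu\sqrt\lambda|z|$. So $\min I=\nu\Phi(\lambda)$. At a minimizer, $d=0$ and $c+zu=\hat f$. Moreover,

$$
u=0\quad\text{if }\lambda\chi\le1,\qquad u_\alpha=\pm\big(\nu\sqrt\lambda/\|\hat f\|\big)^{1/2}(\hat f_\alpha-\hat f_1)\quad\text{if }\lambda\chi>1 .
$$

For $\lambda=0$, the value $u=0$ gives $z=0$ and $c=\bar y$ directly.

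By (15), $\Pi C^{(L)}\Pi=\varepsilon^2(\Pi+\Pi uu^{\mathsf T}\Pi+o(1))$. This proves Theorem 1, and Theorem 3 for finite $\lambda$. ∎

### E.3 Infinite $\lambda$

*Choice of scales.* Let $\Lambda_*>0$ solve

$$
\tfrac12\Lambda_*e^{\Lambda_*/2}=\tfrac54RL\sqrt{\gamma/N}.\tag{16}
$$

Put $s=\sqrt{\gamma N}e^{-\Lambda_*/2}$, $\;\varepsilon^2=s/N$ and $p=Rs/2$. Then $\Lambda_*=5Lp/N$ and $B=p\Lambda_*/2=N\Lambda_*^2/10L$.

By (1), $\Lambda_*\le3\log L$ for large $L$. Hence $\varepsilon^2=2\Lambda_*/(5RL)\le C\log L/L$ and $B=O(s\log L)$. Distinguishing the cases $\Lambda_*\le1$ and $\Lambda_*>1$ gives $s\ge c\min(\sqrt{\gamma N},N/L)$. So (9) holds, and $\varepsilon L\to\infty$ because $\lambda=\infty$. By Lemma 7, $\hat t=o(\varepsilon)$ on $\mathcal G$.

Write $v=\Lambda-\Lambda_*$, $\;w_\parallel=\sqrt s\,z$ and $|w_\perp|=\sqrt s\,\omega$. The prefactor in (13) is $e^{v/2}/(\varepsilon\sqrt s)$, and

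$$
\frac{b^2}{g_b}=s\,\frac{e^{\Lambda_*}}{\gamma g_b}\big(e^{v/2}z-\varepsilon f_1\big)^2.
$$

The coefficient $e^{\Lambda_*}/\gamma g_b$ tends to $\nu-1$. This is trivial for $g_b=\infty$. For $g_b<\infty$ it follows from $L=o(\sqrt N)$, since (16) gives $1\le e^{\Lambda_*/2}\le1+CL\sqrt{\gamma/N}$.

If $\nu>1$, then $\gamma$ is bounded and $L=o(\sqrt N)$. In that case $L\varepsilon^2\to0$, $\Lambda_*\to0$ and $B=o(s)$.

*Lower bound.* Let $z_0^2=R/\sqrt\nu$ and $u_{0,\alpha}=(\hat f_\alpha-\hat f_1)/z_0$, so that $\|u_0\|^2=\sqrt\nu R$.

On the event $\mathcal E$ of Lemma 9, the coefficient of $w_\parallel$ inside the bracket in (13) is $\varepsilon u_{0,\alpha}+O(\delta\bar t)$. The matrix (14) is at least $\bar t^{\,2}\mathbb I/4$. Choose $z=e^{-v/2}z_0$ and $f_1=y_1$. A vector $w_\perp$ with $\omega=O(\delta)$ then gives $f=\hat f$ exactly.

Hence $Q\le s(\nu z_0^2+O(\delta))$ on $\mathcal E$. Letting $\delta\to0$ gives

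$$
Z\ge\exp\big(-B-\sqrt\nu Rs-o(s)\big).\tag{17}
$$

*Reduction to a compact set.* Now let $z$, $\omega$ and $f$ denote the values at the minimizer in $Q$. They are functions of the hidden layers. Compared with (17), the following events contribute negligibly to $Z$:

- the complement of $\mathcal G$, by Lemma 7;
- the event $\sum_{\alpha\le P}(y_\alpha-f_\alpha)^2>\varepsilon$, on which $Q\ge cs/\varepsilon\gg s\log L$;
- if $\nu>1$, the event $|\Lambda|>\delta_N$, by (U3).

On the remaining event $f$ nearly fits labels that are not all equal. So (13) gives

$$
c\le e^{v/2}e^{\varepsilon|u|}(1+|u|)(|z|+\omega).
$$

Hence $-v\le C(1+x)$, where $x=|u|+|d|+|z|+\omega$.

On $\mathcal G$ we have $d\mathbb P=e^{-B-pv}d\mathbb M$, and always $Q\ge s(z^2+\omega^2)$. By (U2), the region $x\ge M$ contributes at most $e^{-B-(M-C)s}$. By Lemma 8, the region $v\ge M$ contributes at most $e^{-B-RMs/2+o(s)}$. Taking $M$ large, we may restrict $(v,u,d,z,\omega)$ to a fixed compact set.

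*Upper bound.* On this compact set,

$$
f_\alpha-f_1=e^{v/2}zu_\alpha+o(1),\qquad Q\ge s\big(\nu z^2+\omega^2-o(1)\big).
$$

Cover it by small boxes and use (U1). Any closed subset contributes at most $\exp(-B-s\inf I+o(s))$, where

$$
I=\tfrac12Rv+\tfrac12\big(\|u\|^2+\|d\|^2+\nu z^2+\omega^2\big).
$$

The infimum runs over the points of the subset that satisfy $e^{v/2}zu_\alpha=y_\alpha-y_1$ for $\alpha\le P$, and also $v=0$ if $\nu>1$. At such a point $\|e^{v/2}zu\|\ge R$. Therefore

$$
I\ge\tfrac12Rv+\sqrt\nu\,|z|\,\|u\|\ge R\big(\tfrac12v+\sqrt\nu\,e^{-v/2}\big)\ge\sqrt\nu R .
$$

The last inequality uses $v/2+e^{-v/2}\ge1$ if $\nu=1$, and $v=0$ otherwise. Equality holds only when $v=0$, $d=0$, $\omega=0$ and $(z,u)=\pm(z_0,u_0)$.

*Conclusion.* Together with (17), this shows that the posterior concentrates near these two points, and that

$$
-\log Z=B+\sqrt\nu Rs+o(s).
$$

For $\nu=1$, the sum $B+Rs$ is exactly the minimum in Theorem 2, whose stationarity condition is (16). For $\nu>1$, both expressions equal $R\sqrt{\nu\gamma N}(1+o(1))$.

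The conditional mean of $f$ converges to $\hat f$, and the conditional variances are $O(1/s)$ by (12). Finally, (15) and $\hat t=o(\varepsilon)$ give

$$
\Pi C^{(L)}\Pi=e^\Lambda\varepsilon^2\big(\Pi u_0u_0^{\mathsf T}\Pi+o(1)\big).
$$

This proves Theorem 2 and completes the proof of Theorem 3. ∎
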